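# Two-sample tests in unknown coordinates: a reduction to radii in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized kernel tests gain power in high dimensions by adding to the maximum mean discrepancy a statistic that compares the spreads of the two samples. We show that, in sufficiently high dimension, a comparison of this kind is the only source of power that survives an unknown linear change of coordinates. To every two-sample test based on $N$ observations in $\mathbb R^d$ we associate a univariate test of the same level. For any two distributions with densities, the least power of the first test over linear coordinate systems exceeds the power of the second, applied to Mahalanobis radii, by at most $(N^3/d)^{1/2}$. No assumption on moments, shape or dependence among coordinates is needed. The cubic threshold is sharp: over maps of condition number at most $K$, the smallest sample size at which some standardized pair with equal radial laws can be detected has order $\min(K,d^{1/3})$. Suitable radii can be learned from an unlabelled pilot sample of polynomial size. Under a logarithmic moment condition, this gives a necessary and sufficient condition for detection in all coordinates with a sample size free of $d$. For log-concave distributions and $d$ above a multiple of $N^2$, a whitened version of the dispersion statistic of Song and Chen detects with $O(N^2)$ observations every alternative that any test detects in all coordinates with $N$.

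## 1. Introduction

### 1.1. Background

Two samples often have to be compared on many more variables than there are observations. Given independent samples $X_1,\ldots,X_n\sim P$ and $Y_1,\ldots,Y_n\sim Q$ in $\mathbb R^d$, the task is to test $H_0:P=Q$ without a model for either distribution. A standard tool is the maximum mean discrepancy, MMD (Gretton et al., 2012).

Song & Chen (2024) found that the MMD can have very little power against a change of scale when $d$ is large. Following an idea of Chen & Friedman (2017), they proposed the statistic $\mathrm{GPK}=Z_W^2+Z_D^2$. Here $Z_W$ is a standardized MMD, and $Z_D$ compares the row sums of the kernel matrix between the samples. For the kernel $-|x-y|^2$, the large-bandwidth limit of the Gaussian kernel, $Z_D$ compares squared distances from the pooled mean. It is thus a test on radii.

The gain from $Z_D$ raises a general question. Spread could be one useful feature among many, or it could have a special role in high dimensions. We show that it has a special role, and that this holds for all tests and all pairs of distributions with densities.

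### 1.2. A problem with the choice of coordinates

Applying an invertible matrix $A$ to both samples preserves the null hypothesis, the total variation distance and the Kullback–Leibler divergence. A power guarantee stated in terms of such quantities, or of Mahalanobis distance, must therefore hold for every pair $(AP,AQ)$. We call the least power over all $A$ the *guaranteed power* of a test.

Let $P=N_d(0,I)$ and consider three alternatives.

- Setting 1: $Q=N_d(a1_d,I)$, with any $a\ne0$.
- Setting 2: $Q$ is uniform on $[-\surd3,\surd3]^d$.
- Setting 3: $Q=N_d(0,1.1I)$.

In each setting the total variation distance tends to one as $d$ grows. Their guaranteed powers are nevertheless very different, as Table 1 shows. The entries follow from Theorem 4 and Remark 3.

*Table 1. Guaranteed power at level $\alpha$ with $N=2n$ observations; $C$ is an absolute constant*

| Setting 1 | Setting 2 | Setting 3 |
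|---|---|---|
| at most $\alpha+CNd^{-1/2}$ for every test | at most $\alpha+CNd^{-1/2}$ for every test | tends to one with $N$ for a whitened $Z_D$, uniformly in $d\ge130$ |

Our aim is to explain this division for general $P$ and $Q$.

### 1.3. Related work and the contribution of this paper

Ramdas et al. (2015) proposed judging high-dimensional tests against alternatives of fixed divergence. Zhu & Shao (2021) and Yan & Zhang (2023) identified the moment differences that particular distance and kernel statistics detect, under structural assumptions on the coordinates. Blanchard & Fermanian (2021) and Wang (2026) studied mean tests with unknown covariance. These results concern given statistics or given kinds of alternative.

Stein's example shows that proportional normal covariance matrices can be distinguished even when tests invariant under all linear maps are powerless (Lehmann & Romano, 2005, §§6.7, 8.5). Our question therefore cannot be settled by restricting to invariant tests. Hoff (2016) obtained related limitations in the matrix normal model.

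Our geometric starting point is the near-orthogonality of high-dimensional observations (Hall et al., 2005). It makes random projections close to normal scale mixtures (Diaconis & Freedman, 1984; Dümbgen & Del Conte-Zerial, 2013). The closest work is that of Klartag (2010). He proved that every absolutely continuous measure has nearly spherical marginals, provided that the ambient dimension is exponential in the dimension of the marginal. We borrow two steps from his proof. One is to make the directions isotropic before projecting. The other is to compare, in total variation, the Gaussian projections of nearly orthogonal and of exactly orthogonal vectors.

We prove four results.

1. For all distributions with densities, the guaranteed power of any test is bounded by the power of a univariate test on radii, up to $(N^3/d)^{1/2}$ (Theorem 1). The test sees all $d$ coordinates.
2. The threshold $N\asymp d^{1/3}$ is sharp in this class. It becomes $\min(K,d^{1/3})$ when the condition number is at most $K$ (Theorem 2).
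3. Suitable radii can be learned from a polynomial pilot sample, again assuming only densities. Under a logarithmic moment condition, this characterizes the alternatives that are detectable with a sample size free of $d$ (Theorem 3 and Corollary 1).
4. For log-concave distributions in high dimension, a whitened $Z_D$ matches every test at a quadratic cost in sample size (Theorem 4).

## 2. A Reduction to Radii

### 2.1. Notation

Throughout, $P$ and $Q$ have Lebesgue densities, $M=(P+Q)/2$, $n\ge2$ and $N=2n$. The observations $Z_1,\ldots,Z_N$ are the columns of a $d\times N$ matrix $Z$. Upper bounds on power also cover unequal sample sizes, with $n$ the larger size, since a test may ignore observations.

A test is a measurable function $\phi$ with values in $[0,1]$, and its power is $\pi(\phi;P,Q)$. It has level $\alpha\in(0,1)$ if $\pi(\phi;P,P)\le\alpha$ for every $P$ with a density. Let $\mathrm{cond}(A)$ be the ratio of the largest to the smallest singular value of $A$. Taking the infimum over invertible matrices, define
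$$
g_K(\phi;P,Q)=\inf_{\mathrm{cond}(A)\le K}\pi(\phi;AP,AQ),\qquad g=g_\infty .
$$
The test $\phi$ may be designed with full knowledge of $P$ and $Q$.

For a nonzero matrix $B$ with $d$ columns, let $P_B$ and $Q_B$ be the laws of the radii $|BX|$ and $|BY|$. With $F_P$ and $F_Q$ the distribution functions of $\log|BX|$ and $\log|BY|$, put
$$
\Delta(B)=\sup_x|F_P(x)-F_Q(x)|,\qquad \omega(B)=\int|F_P(x)-F_Q(x)|\,dx .
$$
Let $\theta_B(z)=Bz/|Bz|$. For independent $z,z'\sim M$, the mean squared cosine is
$$
\rho(B)=E\{\theta_B(z)^T\theta_B(z')\}^2=\|E\,\theta_B(z)\theta_B(z)^T\|_F^2\ \ge\ 1/\mathrm{rank}(B).
$$

We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The letters $C$ and $c$ denote positive absolute constants, and other dependence is shown as in $C(\alpha,\beta)$.

We use the following fact (Tyler, 1987; Forster, 2002; in this form, Dümbgen & Tyler, 2005).

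**Fact 1.** *Suppose that a distribution on $\mathbb R^k$ has no mass at zero and gives mass less than $\dim(L)/k$ to every subspace $L$ with $0<\dim L<k$. Then there is an invertible $B$ with $E\,\theta_B\theta_B^T=I/k$, and $B^TB$ is unique up to a scalar.*

We call such a $B$ a Tyler matrix. A Tyler matrix of $M$ always exists and has $\rho(B)=1/d$. Then $|Bz|$ is the Mahalanobis distance of $z$ from the origin, computed with Tyler's scatter matrix.

### 2.2. A pattern shared by all distributions

**Theorem 1.** *For every level-$\alpha$ test $\phi$ there is a test $\psi:(0,\infty)^N\to[0,1]$, of level $\alpha$ under every distribution on $(0,\infty)$, such that for all $P,Q$ with densities and every nonzero $B$,*
$$
g(\phi;P,Q)\le\pi(\psi;P_B,Q_B)+\{N^3\rho(B)\}^{1/2}. \tag{1}
$$
*Moreover,*
$$
g(\phi;P,Q)\le\alpha+N^{3/2}\{\omega(B)+\rho(B)^{1/2}\}. \tag{2}
$$

The proof is in Supplement A. The test $\psi$ depends on $\phi$ alone. For a Tyler matrix of $M$, the error in (1) is $(N^3/d)^{1/2}$. If the two Mahalanobis radii have the same law, no test has guaranteed power above $\alpha+(N^3/d)^{1/2}$, even when $P$ and $Q$ have disjoint supports.

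**Remark 1.** The proof uses the random map $A=UV^TB+\varepsilon I$, where $U$ and $V$ are Gaussian matrices with $N$ columns. The transformed data consist of $N$ common factors with random loadings, plus a small remainder. The unknown loadings conceal the remainder, and the factor scores reveal little beyond the radii.

### 2.3. The exact threshold

We next ask whether the exponent three is needed, and whether the map must be nearly singular. Call $(P,Q)$ *radially matched* if $I$ is a Tyler matrix of $M$ and $|X|$ and $|Y|$ have the same law.

**Theorem 2.** *(a) For every radially matched pair, every $K\in[1,\infty]$ and every level-$\alpha$ test,*
$$
g_K(\phi;P,Q)\le\alpha+C\{N/K+(N^3/d)^{1/2}\}.
$$

*(b) For every $d$ there is a radially matched pair with the following property. For all $\alpha,\beta\in(0,1)$ and $K\in[1,\infty]$, some level-$\alpha$ test with $N\le C(\alpha,\beta)\min(K,d^{1/3})$ has $g_K(\phi;P,Q)\ge1-\beta$.*

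The proof is in Supplement B. Non-radial information thus first becomes usable at $N\asymp\min(K,d^{1/3})$. When $d\gg N^3$, a condition number equal to a large multiple of $N$ already conceals it.

**Remark 2.** The radii in part (b) vary over an enormous range. Within smaller classes of distributions, non-radial information can remain unusable for longer; see Theorem 4(a). Neither theorem limits the usefulness of $Z_W$ in coordinates that are known to be favourable.

## 3. Radial Tests

### 3.1. Learning the radii

Inequality (1) holds for every $B$, so a population Tyler matrix need not be estimated consistently. Any $B$ with small $\rho(B)$ will serve.

Fix $2\le k\le d$ and let $s=\lceil C_1k^3\log k\rceil$, where $C_1$ is a large absolute constant. Take an independent, unlabelled pilot sample of size $2s$ from $M$. It can be formed from additional observations by coin tossing, and it undergoes the same change of coordinates as the other data. Let $\hat B$ be the $k\times d$ matrix that keeps the first $k$ coordinates and then applies the Tyler matrix of their empirical distribution. We take this Tyler matrix to be positive definite with determinant one.

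The *radial Kolmogorov–Smirnov test* computes the radii $|\hat BZ_i|$ of $t$ further observations from each sample. It rejects when the two empirical distribution functions differ somewhere by more than $\{2\log(4/\alpha)/t\}^{1/2}$. Comparisons of samples through a measure of outlyingness go back at least to Liu & Singh (1993). For this test we need a tail condition.

**Condition 1.** For some $\kappa\ge1$ and every $u\ne0$, both $\log|u^TX|$ and $\log|u^TY|$ have variance at most $\kappa^2$.

The condition is unchanged by invertible linear maps. It does not require $X$ or $Y$ to have a mean.

**Theorem 3.** *(a) Let $\phi$ and $\psi$ be as in Theorem 1. The test $\hat\psi=\psi(|\hat BZ_1|,\ldots,|\hat BZ_N|)$ has level $\alpha$, and for all $P,Q$ with densities,*
$$
g(\hat\psi;P,Q)\ge g(\phi;P,Q)-(3N^3/k)^{1/2}.
$$

*(b) Let $\beta,\delta\in(0,1)$, and suppose that $k=\lceil24N^3/(\beta\delta^2)\rceil\le d$ and $t\ge C(\alpha,\beta,\delta)\kappa^4N^6$. The radial Kolmogorov–Smirnov test has level $\alpha$. It has guaranteed power at least $1-\beta$ against every pair satisfying Condition 1 for which some level-$\alpha$ test with $N$ observations has guaranteed power at least $\alpha+\delta$.*

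The proof is in Supplement C. Part (a) uses the same number of labelled observations as $\phi$. Part (b) gives one test that competes with all tests tailored to $(P,Q)$, using $O(N^9\log N+\kappa^4N^6)$ observations in total. We do not claim that these two exponents are optimal.

Theorems 1 and 3 combine into a criterion. Let $P$ and $Q$ be laws of infinite sequences, and let $P_d,Q_d$ be the laws of their first $d$ coordinates. Define
$$
\Delta_\infty=\lim_{\eta\downarrow0}\ \inf\{\Delta(B):\rho(B)\le\eta\},
$$
where $B$ ranges over nonzero matrices acting on finitely many coordinates.

**Corollary 1.** *Suppose that all $P_d,Q_d$ have densities and satisfy Condition 1 with a common $\kappa$.*

*(i) If $\Delta_\infty=0$, then for every fixed $N$ the supremum of $g(\phi;P_d,Q_d)$ over level-$\alpha$ tests tends to $\alpha$ as $d\to\infty$.*

*(ii) If $\Delta_\infty>0$, then for every $\beta\in(0,1)$ there are $k$ and $t$, not depending on $d$, for which the radial Kolmogorov–Smirnov test has guaranteed power at least $1-\beta$ for all $d\ge k$.*

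### 3.2. Log-concave distributions and the statistic $Z_D$

For log-concave distributions the criterion involves only the covariance matrices $\Sigma_P$ and $\Sigma_Q$. For $k\le d$, call a $k\times d$ matrix $B$ a *whitening* if $I/2\preceq B(\Sigma_P+\Sigma_Q)B^T\preceq2I$. Let
$$
\tau_k=\inf_{B\ \mathrm{whitening}}\big|\mathrm{tr}\{B(\Sigma_P-\Sigma_Q)B^T\}\big| .
$$
This quantity does not depend on the coordinates.

The *whitened $Z_D$ test* uses $4t$ observations from each sample, where $t\ge k$.

1. Keep the first $k$ coordinates. In each sample form $2t$ disjoint differences, such as $(X_1-X_2)/\surd2$.
2. From $t$ differences in each sample, compute the second moment matrices $\hat S_P$ and $\hat S_Q$.
3. Multiply the remaining differences by $(\hat S_P+\hat S_Q)^{-1/2}$, and call the results $y_1,\ldots,y_{2t}$.

Let $s_i=\pm1$ be the sample labels and $h_i=|y_i-\bar y|^2$. With the kernel $-|x-y|^2$, the statistic of Song & Chen (2024) satisfies
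$$
Z_D^2=\frac{(2t-1)(\sum_is_ih_i)^2}{2t\sum_i(h_i-\bar h)^2},
$$
where $0/0$ is read as zero. The test rejects if $Z_D^2\ge1/\alpha$. The permutation mean of $Z_D^2$ is at most one, so the test has level $\alpha$ whether or not the data are log-concave.

**Theorem 4.** *Let $P$ and $Q$ have log-concave densities, and let $k\le d$.*

*(a) If $\tau_k<1$, every level-$\alpha$ test satisfies $g(\phi;P,Q)\le\alpha+CNk^{-1/2}$.*

*(b) If $\tau_k\ge1$, the whitened $Z_D$ test with $t\ge C(\alpha,\beta)k$ has guaranteed power at least $1-\beta$.*

*Consequently, if some level-$\alpha$ test with $N$ observations has guaranteed power at least $\alpha+\delta$, and $d\ge CN^2/\delta^2$, then the whitened $Z_D$ test attains guaranteed power $1-\beta$ with $C(\alpha,\beta)N^2/\delta^2$ observations.*

The proof is in Supplement D. We do not know whether the quadratic cost is optimal.

**Remark 3.** The eigenvalues of $\Sigma_P^{-1}\Sigma_Q$ give simple sufficient conditions for the two cases.

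Suppose that $k$ of them are at least one and $k$ others are at most one. Diagonalize $\Sigma_P$ and $\Sigma_Q$ simultaneously, pair these directions, and choose in each pair a combination with equal variances. This gives $\tau_k=0$. Also, $\tau_d=0$ when $\Sigma_P=\Sigma_Q$.

Suppose instead that all but $r$ eigenvalues are at least $1+\varepsilon$, where $0<\varepsilon\le1$. For any whitening, the min–max principle shows that $B(\Sigma_Q-\Sigma_P)B^T$ has at least $k-r$ eigenvalues no smaller than $\varepsilon/6$, and none below $-2$. Hence $\tau_k\ge1$ for $13(r+1)/\varepsilon\le k\le d$. The same holds with $P$ and $Q$ interchanged.

## Supplementary material

A *Gaussian matrix* has independent standard normal entries. For an $a\times b$ Gaussian matrix with $a\ge b$, all singular values lie within $b^{1/2}+x$ of $a^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). Auxiliary random objects are independent of each other and of the data.

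### Supplement A. Proof of Theorem 1

**Lemma 1.** *For $q\ge4$, the total variation distance between $q$ independent draws from $N(0,\Gamma)$ and $q$ independent draws from $N(0,I)$ is at most $q^{1/2}\|\Gamma-I\|_F$.*

*Proof.* The bound is trivial if $\|\Gamma-I\|_F>1/2$. Otherwise let $e_j$ be the eigenvalues of $\Gamma-I$. The Kullback–Leibler divergence is
$$
\frac q2\sum_j\{e_j-\log(1+e_j)\}\le\frac q2\sum_je_j^2,
$$
and Pinsker's inequality applies. ∎

Let $U$ be a $d\times N$ Gaussian matrix. Suppose that $H$ is an almost surely invertible $N\times N$ matrix, that $\Xi$ is a $d\times N$ matrix, and that $(H,\Xi)$ is independent of $U$. Given $(H,\Xi)$, the matrix $UH$ has a density. Translation is continuous in $L_1$, so bounded convergence gives
$$
E\phi(UH+\varepsilon\Xi)\to E\phi(UH)\qquad(\varepsilon\to0). \tag{3}
$$

**Lemma 2.** *Let $B$ be $k\times d$ with rank at least $N$, and let $V$ be a $k\times N$ Gaussian matrix. Then $g(\phi;P,Q)\le E\phi(UV^TBZ)$.*

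*Proof.* For $\varepsilon>0$, the matrix $A=UV^TB+\varepsilon I$ is almost surely invertible, because its determinant is a polynomial in $U$ that does not vanish at $U=0$. Hence
$$
g(\phi;P,Q)\le E\phi(AZ)=E\phi(UV^TBZ+\varepsilon Z).
$$
The columns of $BZ$ are independent and have densities on the range of $B$. Thus $BZ$ has rank $N$ and $V^TBZ$ is invertible, almost surely. Apply (3). ∎

*Construction of $\psi$.* Let $W$ be an $N\times N$ Gaussian matrix with columns $w_i$, and define
$$
\psi(r_1,\ldots,r_N)=E\phi(r_1Uw_1,\ldots,r_NUw_N).
$$
Suppose that the $r_i$ are independent with a common law, and let the $\xi_i$ be independent $N_d(0,I)$ vectors. Given $U$, the vectors $r_iUw_i+\varepsilon\xi_i$ are independent with a common density. The expectation of $\phi$ at these vectors is therefore at most $\alpha$. By (3), $\psi$ has level $\alpha$.

*Proof of (1).* If $\mathrm{rank}(B)<N$, then $N^3\rho(B)>1$ and there is nothing to prove. Otherwise write $BZ=\Theta R$, where $\Theta$ has unit columns $\theta_i$ and $R$ is the diagonal matrix of radii. Let $\Gamma=\Theta^T\Theta$ and $T_i=E\theta_i\theta_i^T$. Then
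$$
E\|\Gamma-I\|_F^2=\sum_{i\ne j}\mathrm{tr}(T_iT_j)\le\Big\|\sum_iT_i\Big\|_F^2=N^2\rho(B). \tag{4}
$$
Given $Z$, the $N$ rows of $V^T\Theta$ are independent $N(0,\Gamma)$ vectors. Lemmas 2 and 1 give
$$
g(\phi;P,Q)\le E\phi(UV^T\Theta R)\le E\phi(UWR)+N^{1/2}E\|\Gamma-I\|_F .
$$
The first term on the right is $\pi(\psi;P_B,Q_B)$, and (4) bounds the second.

*Proof of (2).* The vector $r_iw_i$ has a uniform direction, independent of its logarithmic length $\log r_i+\log|w_i|$. The density $f$ of $\log|w_i|$ satisfies $f'(x)=(N-e^{2x})f(x)$. Hence
$$
\|f'\|_1=E|N-\chi_N^2|\le(2N)^{1/2}.
$$
The densities of the logarithmic length under $r_i\sim P_B$ and $r_i\sim Q_B$ differ by the convolution $(F_P-F_Q)*f'$. The two laws of $r_iw_i$ are therefore within $(N/2)^{1/2}\omega(B)$ in total variation.

Replacing the $n$ radii of the second sample one at a time yields
$$
\pi(\psi;P_B,Q_B)\le\pi(\psi;P_B,P_B)+n(N/2)^{1/2}\omega(B)\le\alpha+N^{3/2}\omega(B).
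$$
Together with (1), this proves (2). ∎

### Supplement B. Proof of Theorem 2

*Part (a).* We may assume that $K\ge4$ and $d\ge3N$, since the bound is otherwise trivial. Let $q=\max(3N,\lceil10d/K^2\rceil)$, so that $q\le d$. Take a $d\times q$ Gaussian matrix $V$ and a uniformly distributed orthogonal matrix $O$, and set
$$
A=O(I+VV^T/q)^{1/2}.
$$
With probability at least $1-2e^{-d/2}$ we have $\|V\|\le3d^{1/2}$. In that case $\mathrm{cond}(A)^2\le10d/q\le K^2$.

Write $Z=\Theta R$ as in Supplement A, with $B=I$, and put $\Xi=\Gamma-I$. After averaging over $O$, the value $\phi(AZ)$ becomes a function, with values in $[0,1]$, of the Gram matrix
$$
(AZ)^TAZ=R(\Gamma+\Theta^TVV^T\Theta/q)R .
$$
Let $S$ be an $N\times N$ Wishart matrix with $q$ degrees of freedom and identity scale. Given $Z$, Lemma 1 lets us replace $\Theta^TVV^T\Theta$ by $S$ at a total variation cost of at most $q^{1/2}\|\Xi\|_F$. The middle factor then equals $I+(S+q\Xi)/q$.

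We next remove the shift $q\Xi$. The density of $S$ is proportional to $(\det S)^{(q-N-1)/2}e^{-\mathrm{tr}(S)/2}$. Extended by zero, it is continuously differentiable on the symmetric matrices. Since $\Xi$ has zero diagonal, the logarithmic derivative in direction $\Xi$ is $(q-N-1)\mathrm{tr}(S^{-1}\Xi)/2$.

By symmetry under sign changes, the entries of $S^{-1}$ above the diagonal are centred and uncorrelated. Their common variance is
$$
\{(q-N)(q-N-1)(q-N-3)\}^{-1}\le Cq^{-3}
$$
(von Rosen, 1988). Integrating the derivative of the density along the shift gives
$$
\mathrm{TV}(S+q\Xi,S)\le\frac{q^2}4E_S|\mathrm{tr}(S^{-1}\Xi)|\le Cq^{1/2}\|\Xi\|_F .
$$

By (4), the law of the Gram matrix is within $CN(q/d)^{1/2}$ of the law of $R(I+S/q)R$. The same holds when both samples come from $M$, and $R$ has the same law in the two cases. Since $\pi(\phi;AM,AM)\le\alpha$,
$$
E_A\pi(\phi;AP,AQ)\le\alpha+CN(q/d)^{1/2}.
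$$
The left side is at least $g_K(\phi;P,Q)-2e^{-d/2}$. Substituting the value of $q$ proves (a).

*Part (b).* The idea is to let the radius record the orthant of the observation under $P$, and an unrelated orthant under $Q$. Number the sign vectors $\xi\in\{-1,1\}^d$ by $j(\xi)=1,\ldots,2^d$. Put $r(\xi)=\exp\{L2^{j(\xi)}\}$, where $L$ is chosen below.

For $G\sim N_d(0,I)$, let $P$ be the law of $r(\xi)G$ with $\xi=\mathrm{sign}(G)$. Let $Q$ be the law of $r(\xi)G$ with $\xi$ uniform and independent of $G$. Both laws have densities and uniform directions. In both, $\xi$ is uniform and independent of $|G|$. The pair is therefore radially matched.

Let $k=\lceil d^{1/3}\rceil$ and $t=\lceil C_0\min(K,k)\rceil$, where $C_0$ is a large absolute constant. We construct a statistic from a block of $3t$ observations $z_i=r(\xi_i)AG_i$, all from one sample.

*Recovering the signs.* The first coordinates satisfy
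$$
L^{-1}\log|z_{i1}/z_{l1}|=2^{j(\xi_i)}-2^{j(\xi_l)}+L^{-1}\log|c_{il}|,
$$
where $c_{il}$ is standard Cauchy for $i\ne l$, whatever $A$ is. Choose $L$, depending only on $d$, so large that with probability at least $0.99$ two things hold: all the last terms are below $1/2$ in absolute value, and the $\xi_i$ are not all equal.

A nonzero difference $2^a-2^b$ determines $a$ and $b$. On this event, rounding therefore recovers every $\xi_i$, and hence every $AG_i$.

*An observable inner product.* If $K\le k$, let $\Psi=A^TA$. Then $\|\Psi\|\le K^2\mathrm{tr}(\Psi)/d$, so $d\,\mathrm{tr}(\Psi^2)\le K^2(\mathrm{tr}\,\Psi)^2$.

If $K>k$, let $A_k$ consist of the first $k$ rows of $A$, and set
$$
\Psi=A_k^T\Big(t^{-1}\sum_{i\le t}A_kG_iG_i^TA_k^T\Big)^{-1}A_k .
$$
The $k$ nonzero eigenvalues of $\Psi$ are those of the inverse second moment matrix of $t$ independent $N_k(0,I)$ vectors. They lie in $[1/2,2]$ with probability at least $0.99$. In that case $d\,\mathrm{tr}(\Psi^2)/(\mathrm{tr}\,\Psi)^2\le4d/k\le4k^2$.

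In both cases $G_i^T\Psi G_l$ can be computed from the vectors $AG_1,\ldots,AG_{3t}$. With probability at least $0.99$,
$$
\{d\,\mathrm{tr}(\Psi^2)\}^{1/2}\le2\min(K,k)\,\mathrm{tr}\,\Psi . \tag{5}
$$

*The block statistic.* Define
$$
T=\sum_{t<i\le2t}\ \sum_{2t<l\le3t}(G_i^T\Psi G_l)(\xi_i^T\xi_l).
$$
Under $Q$, the law of $T$ is symmetric, so $\mathrm{pr}(T>0)\le1/2$.

Under $P$, condition on a $\Psi$ satisfying (5), and regard $v_i=\Psi^{1/2}G_i\xi_i^T$ as a vector. The summands of $T$ are $\langle v_i,v_l\rangle$. The mean of $v_i$ is $\mu=(2/\pi)^{1/2}\Psi^{1/2}$, so $|\mu|^2=(2/\pi)\mathrm{tr}\,\Psi$. Its covariance operator $\Omega$ satisfies
$$
\mathrm{tr}(\Omega^2)\le E\langle v_i,v_l\rangle^2\le\{E(G_i^T\Psi G_l)^4\,E(\xi_i^T\xi_l)^4\}^{1/2}\le6d\,\mathrm{tr}(\Psi^2),
$$
because the two fourth moments are at most $9\{\mathrm{tr}(\Psi^2)\}^2$ and $3d^2$. Also,
$$
ET=t^2|\mu|^2,\qquad \mathrm{var}(T)=t^2\mathrm{tr}(\Omega^2)+2t^3\langle\mu,\Omega\mu\rangle .
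$$
Put $\eta=\{\mathrm{tr}(\Omega^2)\}^{1/2}/(t|\mu|^2)$, which is at most $8/C_0$ by (5). For large $C_0$, Chebyshev's inequality gives $\mathrm{pr}(T\le0)\le\eta^2+2\eta\le0.08$.

Give a block the score one if the recovery procedure returns signs and the computed $T$ is positive, and the score zero otherwise. For every $A$ with $\mathrm{cond}(A)\le K$, the mean score is at least $0.9$ under $AP$ and at most $0.51$ under $AQ$.

Take $b$ blocks from each sample, and reject if the first average score exceeds the second by more than $0.2$. Under any null distribution the two means are equal. Hoeffding's inequality bounds both error probabilities by $e^{-cb}$, so $b=C(\alpha,\beta)$ suffices. ∎

### Supplement C. Proofs of Theorem 3 and Corollary 1

**Lemma 3.** *For every $M$ with a density, $E\rho(\hat B)\le3/k$.*

*Proof.* Let $z_1,\ldots,z_{2s}$ be the pilot points, restricted to their first $k$ coordinates. Almost surely any $k$ of them are linearly independent, so Fact 1 applies. After transformation, their squared cosines sum to $(2s)^2/k$ over all ordered pairs. The average over distinct pairs is thus at most $1/k$. Since $\hat B$ is a symmetric function of the pilot, every fixed distinct pair has expected squared cosine at most $1/k$.

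Let $u_1,\ldots,u_s$ be independent and uniform on $(0,1)$. Let $\nu$ be the law of the independent triples $(z_{2j-1},z_{2j},u_j)$, and let $\nu_s$ be their empirical law. For positive definite $S$, define
$$
D_S=\{(z,z',u):(z^TSz')^2>u\,(z^TSz)(z'^TSz')\}.
$$
If $\hat S$ is the square of the empirical Tyler matrix, then $\nu(D_{\hat S})=\rho(\hat B)$ and $E\nu_s(D_{\hat S})\le1/k$.

A class defined by one polynomial inequality of bounded degree in $p$ real parameters has Vapnik–Chervonenkis dimension at most $Cp$ (Goldberg & Jerrum, 1995). Our class thus has dimension $v\le Ck^2$.

We use the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-\gamma$, every set $D$ in such a class satisfies
$$
\nu(D)-\nu_s(D)\le2\{\nu(D)x\}^{1/2},\qquad x=\{v\log(2s+1)+\log(4/\gamma)\}/s .
$$
This implies $\nu(D)\le2\nu_s(D)+4x$. Integrating over $\gamma$ gives
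$$
E\rho(\hat B)\le2/k+Ck^2(\log s)/s,
$$
which is at most $3/k$ for large $C_1$. ∎

**Lemma 4.** *Under Condition 1, $\Delta(B)<1/2$ implies $\omega(B)\le8\kappa\Delta(B)^{1/2}$.*

*Proof.* For a standard normal vector $\zeta$,
$$
\log|Bx|-\log|Bx'|=E_\zeta(\log|\zeta^TBx|-\log|\zeta^TBx'|).
$$
Apply this to two independent copies of $X$, square, and use Jensen's inequality. This gives $\mathrm{var}(\log|BX|)\le\kappa^2$, and the same bound holds for $Y$.

If the two means differed by $4\kappa$ or more, Chebyshev's inequality at their midpoint would give $\Delta(B)\ge1/2$. The interval between the means therefore contributes at most $4\kappa\Delta(B)$ to $\omega(B)$. At distance $y$ outside this interval, $|F_P-F_Q|\le\min\{\Delta(B),\kappa^2/y^2\}$. Each side thus contributes at most $2\kappa\Delta(B)^{1/2}$. ∎

*Proof of Theorem 3.* The quantity $g(\phi;P,Q)$ and Condition 1 are unchanged when $(P,Q)$ is replaced by $(AP,AQ)$. It therefore suffices to bound the power of the radial tests at $(P,Q)$ itself.

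For (a), condition on the pilot. The level follows from Theorem 1. For the power, apply (1) with $B=\hat B$, take expectations, and use Jensen's inequality and Lemma 3.

For (b), recall that an empirical distribution function based on $t$ observations has uniform error above $x$ with probability at most $2e^{-2tx^2}$ (Massart, 1990). This gives the level. It also gives conditional power at least $1-\beta/2$ whenever $t\ge C(\alpha,\beta)\Delta(\hat B)^{-2}$.

By Lemma 3 and Markov's inequality, with probability at least $1-\beta/2$,
$$
\rho(\hat B)\le6/(\beta k)\le\delta^2/(4N^3).
$$
On this event, (2) gives $\omega(\hat B)\ge\delta/(2N^{3/2})$. Lemma 4 then gives $\Delta(\hat B)\ge\delta^2/(256\kappa^2N^3)$, which proves (b). ∎

*Proof of Corollary 1.* Suppose that $\Delta_\infty=0$. For each $\eta\in(0,1/2)$ there is a $B$ with $\rho(B)\le\eta$ and $\Delta(B)\le\eta$. After padding with zero columns, it can be used for all large $d$. By (2) and Lemma 4, every level-$\alpha$ test then has guaranteed power at most $\alpha+N^{3/2}(8\kappa+1)\eta^{1/2}$. The constant test attains $\alpha$, so (i) follows.

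Suppose that $\Delta_\infty>0$. Choose $\eta\in(0,1)$ such that $\rho(B)\le\eta$ implies $\Delta(B)\ge\Delta_\infty/2$, and let $k=\lceil6/(\beta\eta)\rceil$. In coordinates $A$, the test uses the radii defined by the matrix $\hat BA$. Lemma 3, applied to $AM$, gives $\rho(\hat BA)\le\eta$ with probability at least $1-\beta/2$. Hence $t\ge C(\alpha,\beta)\Delta_\infty^{-2}$ suffices. ∎

### Supplement D. Proof of Theorem 4

Log-concavity is preserved by linear maps and by convolution. We use two further results.

The first is the thin-shell theorem of Klartag & Lehec (2025, Theorem 1.1). A centred log-concave vector $\zeta\in\mathbb R^q$ with identity covariance has $\mathrm{var}(|\zeta|^2)\le Cq$. It follows that any centred log-concave $y\in\mathbb R^q$ with covariance $\Omega$ satisfies
$$
\mathrm{var}(|y|^2)\le Cq\|\Omega\|^2. \tag{6}
$$
To see this, write $y=\Omega^{1/2}\zeta$ on the range of $\Omega$. Then $|y|^2=\int_0^{\|\Omega\|}|\Pi_x\zeta|^2dx$, where $\Pi_x$ projects on the eigenspaces with eigenvalue above $x$. Apply the theorem to each $\Pi_x\zeta$ and use Minkowski's inequality.

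The second result is due to Adamczak et al. (2010). Suppose that $t\ge C(\gamma)k$. With probability at least $1-\gamma$, the second moment matrix of $t$ independent copies of a centred log-concave vector in $\mathbb R^k$ lies between $1/2$ and $3/2$ times its covariance matrix.

*Part (a).* We may assume that $k\ge32N^2$. Choose a whitening $B$ with $|\mathrm{tr}\{B(\Sigma_P-\Sigma_Q)B^T\}|<1$, and let
$$
v=\mathrm{tr}\{B(\Sigma_P+\Sigma_Q)B^T\}/2\ge k/4 .
$$
Let $\Pi$ project on the orthogonal complement of $BE(X)$ and $BE(Y)$. The vectors $y_i=\Pi BZ_i$ are centred and log-concave. Their covariances are at most $2I$, and $|E|y_i|^2-v|\le5$.

Let $V$ be a $k\times N$ Gaussian matrix, and let $H$ have columns $x_i=V^Ty_i/v^{1/2}$. Lemma 2 gives $g(\phi;P,Q)\le E\phi(UH)$. For an $N\times N$ Gaussian matrix $W$, we have $E\phi(UW)=\psi(1,\ldots,1)\le\alpha$. It remains to prove
$$
\mathrm{TV}(H,W)\le CNk^{-1/2}. \tag{7}
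$$
For products of Gaussian matrices, a bound of this kind is due to Li & Woodruff (2021). We reveal one column at a time and use the chain rule for entropy, as Bubeck & Ganguly (2018) did for Wishart matrices.

*One column.* Let the columns of $O_i$ be the Gram–Schmidt basis of $y_1,\ldots,y_{i-1}$. Then $J_i=V^TO_i$ is an $N\times(i-1)$ Gaussian matrix. We call $(y_1,\ldots,y_{i-1},J_i)$ the past; it determines $x_1,\ldots,x_{i-1}$. Given the past and $y_i$,
$$
x_i\sim N(a_i,\sigma_i^2I_N),\qquad a_i=J_iO_i^Ty_i/v^{1/2},\qquad\sigma_i^2=(|y_i|^2-|O_i^Ty_i|^2)/v .
$$
Given only the past, $a_i$ is centred and log-concave, with covariance $\Lambda_i\preceq8J_iJ_i^T/k$.

Apply (6) to $y_i$ and to $O_i^Ty_i$, and use $E\|J_i\|^4\le CN^2$. This gives
$$
E(\sigma_i^2-1)^2\le C(1/k+N^2/k^2)\le C/k,\qquad E\|\Lambda_i\|^2\le CN^2/k^2. \tag{8}
$$

Call step $i$ bad if $|\sigma_i^2-1|>1/2$ or $|a_i|>1$. Let $p_i$ be the probability of a bad step given the past. The variable $\|J_i\|_F^2$ has mean at most $N^2\le k/32$ and variance at most $2N^2$. Hence $\mathrm{pr}(\mathrm{tr}\,\Lambda_i>1/2)\le CN^2/k^2$.

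When $\mathrm{tr}\,\Lambda_i\le1/2$, Chebyshev's inequality and (6) bound the conditional probability of $|a_i|>1$ by $CN\|\Lambda_i\|^2$. Together with (8), this gives
$$
Ep_i\le C(1/k+N^3/k^2)\le CN/k. \tag{9}
$$

*The entropy bound.* At a bad step, replace $x_i$ by a fresh $N(0,I_N)$ vector, and include these fresh vectors in the past of later steps. Call the modified matrix $\tilde H$. Let $(\tilde a_i,\tilde\sigma_i)$ equal $(0,1)$ at a bad step and $(a_i,\sigma_i)$ otherwise.

Given the past, the $i$th column of $\tilde H$ has law $\mu$, the mixture of $N(\tilde a_i,\tilde\sigma_i^2I)$ over $y_i$. Let $\mu'$ be the corresponding mixture of $N(\tilde a_i,I)$, and let $\mu_0=N(0,I)$. Apply the Gibbs variational inequality to $\log(d\mu'/d\mu_0)$ to obtain
$$
\mathrm{KL}(\mu\|\mu_0)=\mathrm{KL}(\mu\|\mu')+\int\log\frac{d\mu'}{d\mu_0}\,d\mu\le2\,\mathrm{KL}(\mu\|\mu')+\log\int\Big(\frac{d\mu'}{d\mu_0}\Big)^2d\mu_0 .
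$$

Write $E_i$ for expectation given the past. By joint convexity of the divergence,
$$
2\,\mathrm{KL}(\mu\|\mu')\le NE_i(\tilde\sigma_i^2-1-\log\tilde\sigma_i^2)\le NE_i(\sigma_i^2-1)^2 .
$$
The integral of the squared density equals $E_i\exp(\tilde a_i^T\tilde a_i')$, where $\tilde a_i'$ is a conditionally independent copy of $\tilde a_i$. Since $e^x\le1+x+x^2$ on $[-1,1]$, its logarithm is at most
$$
|E_i\tilde a_i|^2+\|E_i\tilde a_i\tilde a_i^T\|_F^2\le\|\Lambda_i\|p_i+N\|\Lambda_i\|^2\le p_i+2N\|\Lambda_i\|^2 .
$$
Here we used $E_ia_i=0$, the Cauchy–Schwarz inequality and $E_i\tilde a_i\tilde a_i^T\preceq\Lambda_i$.

By (8) and (9), $E\,\mathrm{KL}(\mu\|\mu_0)\le CN/k$. The past determines the earlier columns of $\tilde H$, so the chain rule and convexity give $\mathrm{KL}(\tilde H\|W)\le CN^2/k$. Also $\mathrm{pr}(\tilde H\ne H)\le CN^2/k$ by (9). Pinsker's inequality now yields (7).

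*Part (b).* Since $\tau_k$ and log-concavity do not depend on the coordinates, it suffices to bound the power at $(P,Q)$. The differences are centred and log-concave. By the result of Adamczak et al., the matrix applied to them is a whitening with probability at least $1-\beta/2$. Condition on such a matrix.

The $y_i$ are then independent and centred, with covariances $\Omega_P,\Omega_Q$ satisfying $\Omega_P+\Omega_Q\preceq2I$. The number $\tau=\mathrm{tr}\,\Omega_P-\mathrm{tr}\,\Omega_Q$ satisfies $|\tau|\ge1$. Write
$$
h_i-|\bar y|^2=E|y_i|^2+e_i-2y_i^T\bar y,\qquad e_i=|y_i|^2-E|y_i|^2 .
$$
By (6), $Ee_i^2\le Ck$. Expanding $\bar y$ gives $E(y_i^T\bar y)^2\le C(k^2+tk)/t^2\le C$.

If $\bar y_P$ and $\bar y_Q$ are the two sample means, then $\sum_is_iy_i^T\bar y=t(|\bar y_P|^2-|\bar y_Q|^2)/2$. The absolute value of this sum has mean at most $k$. Therefore
$$
E\Big|\sum_is_ih_i-t\tau\Big|\le C(tk)^{1/2},\qquad E\sum_i(h_i-\bar h)^2\le Ct(k+\tau^2).
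$$
For $t\ge C(\alpha,\beta)k$, Markov's inequality shows that, with probability at least $1-\beta/2$,
$$
Z_D^2\ge c\beta\,\frac{t\tau^2}{k+\tau^2}\ge\frac{c\beta t}{k+1}\ge\frac1\alpha .
$$
This proves (b).

For the final assertion, take $k$ to be a sufficiently large multiple of $N^2/\delta^2$. The bound in (a) is then below $\alpha+\delta$. Hence $\tau_k\ge1$, and (b) applies. ∎
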